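# Training Data of Wide Deep ReLU Networks Can Be Reconstructed in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the problem of recovering the training set from a deep ReLU network of finite width trained by gradient descent. We first give a polynomial-time spectral algorithm that takes the initial and the trained weights and returns all $n$ training inputs to accuracy $\varepsilon$. It applies to any fixed number $L\ge2$ of hidden layers and to any pairwise separated inputs. The required width is polynomial in $n$ and $1/\varepsilon$ and does not depend on the input dimension. We then show that the algorithm succeeds $i)$ for the square loss with arbitrary labels, after any number of steps, including at convergence; $ii)$ for the logistic loss, even after exponentially many steps, in which case it also recovers the labels. We finally show that the initialization can be dispensed with: queries to the trained network alone determine the training inputs, in polynomial time when the input dimension is fixed.

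## 1 Introduction

Trained neural networks can leak the examples they were trained on. Haim et al. [7] extracted recognizable training images from the weights of a classifier. Loo et al. [15] observed that, given both the initial and the final weights, such attacks recover essentially the whole training set of a wide network. This second situation arises whenever two checkpoints are visible, for example to the server in federated learning.

These attacks minimize a non-convex objective over candidate training sets, and the existing theory mainly describes its global minimizers. Loo et al. [15] proved that an exact minimizer recovers the data at infinite width. At finite width, [8, 18] obtained recovery guarantees for random feature models, whose hidden weights do not move. These results do not show that a minimizer can be found efficiently. An efficient algorithm is known for inverting a single gradient [20], but it requires linearly independent inputs, so the sample size cannot exceed the dimension.

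To our knowledge, it has remained open whether an efficient algorithm can provably recover a general training set from a deep network of finite width in which all layers are trained. We answer this question affirmatively for networks of polynomial width. Section 3 presents the algorithm and proves that it works whenever every sample accumulates a non-negligible coefficient during training. Section 4 shows that gradient descent has this property. Section 5 treats an attacker who does not know the initialization.

### 1.1 Contributions

*• Reconstruction in polynomial time.* The algorithm uses two singular value decompositions, one backward pass and one $n\times n$ eigenproblem. It is not told the labels, the loss, the step size, the training time or $n$. The inputs need not be random or linearly independent, and $n$ may be much larger than the dimension.

*• Gradient descent exposes every sample.* For the square loss, the randomness of the initial outputs gives every sample a non-negligible coefficient, whatever the labels are. For the logistic loss, a width polynomial in the logarithm of the training time suffices. Samples far from the decision boundary are recovered as well.

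*• Reconstruction from the trained function.* At width $m$ polynomial in $n$ and the dimension $d$, the inputs can be recovered from $m^d$ non-adaptive evaluations of the trained network.

### 1.2 Related works

One line of work studies what a trained model determines about its data. Besides [8, 15, 18], it includes univariate shallow networks [17], identifiability from the KKT equations [16], kernel machines with query access [3], and the role of weight decay in feature-learning networks [21]. Our results differ in giving a running-time guarantee for deep networks and worst-case separated data. Reading the span of the inputs from the first-layer update, as we do in one step, appears in [18].

A second line inverts a single gradient. The low rank of the gradient of a fully connected layer is exploited in [5, 11]. The exact method of [5] takes time exponential in the batch size. Wang, Lee and Lei [20] treat random neurons as Gaussian samples and apply the Stein moment method of [10]. Recovering hidden features before inputs is used empirically in [11, 14]. We apply the moment method to the second hidden layer, inside a subspace learned from the update. This removes the linear independence requirement, and we show that the moments survive the whole training run. We also use Jennrich's simultaneous diagonalization [13] and Fourier test functions in the spirit of [6].

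Our control of training comes from neural tangent kernel theory [9]. We use the Gaussian conditioning of [2] and the counting of changed activations of [1]. Controlling a trained network on a net of the sphere, as in Section 5, follows [12]. We prove the versions that we need.

### 1.3 Preliminaries

Let $(x_i,y_i)$, $i\in[n]$, be a fixed training set with $x_i\in\mathbb S^{d-1}$ and $d\ge2$. Our only condition on the inputs is the following.

**Assumption 1.** There is $\gamma\in(0,1]$ such that $|\langle x_i,x_k\rangle|\le1-\gamma$ for all $i\ne k$.

**Notation.** The norm $\|\cdot\|$ is the Euclidean or operator norm, $s_k(\cdot)$ is the $k$-th largest singular value, and $\sigma(t)=\max(t,0)$. Constants $c,C>0$ depend only on the depth $L$. Each $\mathrm{poly}(\cdot)$ has absolute degree and coefficients depending only on $L$.

Throughout, $\Lambda\ge\max\{2,n,1/\gamma\}$ is a size parameter and the width satisfies $m\ge\mathrm{poly}(\Lambda)$. We write $a\lesssim b$ if $a\le\mathrm{poly}(\Lambda\log m)\,b$, and $\tilde O(b)$ for a quantity whose norm is $\lesssim b$. By enlarging the polynomial lower bound on $m$, we can make a term such as $\tilde O(m^{-1/6})$ negligible compared with any given quantity that is $\gtrsim1$.

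## 2 Deep ReLU networks and their tangent kernel

Fix $L\ge2$. The network is defined by
$$h^0=x,\qquad z^l=W^lh^{l-1},\qquad h^l=\sqrt{2/m}\,\sigma(z^l)\quad(l\in[L]),\qquad f(x;\theta)=\langle v,h^L\rangle,$$
where $W^1\in\mathbb R^{m\times d}$, $W^2,\dots,W^L\in\mathbb R^{m\times m}$ and $v\in\mathbb R^m$. The initial parameter $\theta_0$ has i.i.d. $\mathcal N(0,1)$ entries. With $D^l=\mathbf 1\{z^l>0\}$, backpropagation computes
$$u^L=v,\qquad g^l=\sqrt{2/m}\,D^l\odot u^l,\qquad u^{l-1}=(W^l)^Tg^l,$$
so that $\nabla_{W^l}f=g^l(h^{l-1})^T$ and $\nabla_vf=h^L$. When no parameter is displayed, these quantities are evaluated at $\theta_0$.

Let $\kappa_0(t)=1-\arccos(t)/\pi$ and $\kappa_1(t)=t\kappa_0(t)+\sqrt{1-t^2}/\pi$. For unit vectors $a,b$ and a standard Gaussian $w$, we have [4]
$$2\,\mathbb P(\langle w,a\rangle>0,\langle w,b\rangle>0)=\kappa_0(\langle a,b\rangle),\qquad 2\,\mathbb E\,\sigma(\langle w,a\rangle)\sigma(\langle w,b\rangle)=\kappa_1(\langle a,b\rangle).\tag{1}$$
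Define kernels on the sphere by $\rho^0(x,x')=\langle x,x'\rangle$, $\Pi^{L+1}=1$ and
$$\rho^l=\kappa_1(\rho^{l-1}),\qquad \Pi^l=\kappa_0(\rho^{l-1})\,\Pi^{l+1},\qquad K=\sum_{l=1}^{L+1}\rho^{l-1}\,\Pi^l .$$
Here $K$ is the neural tangent kernel, and $|K|\le K(x,x)=L+1$.

**Lemma 2.1.** *The Gram matrices of $\rho^1,\rho^L,\Pi^1,\Pi^2$ and $K$ on $x_1,\dots,x_n$ have smallest eigenvalue at least $\lambda:=c\,(\gamma/\log 2n)^{5/2}$.*

Let $\mathcal B=\{\theta:\|\theta-\theta_0\|\le(L+2)\Lambda\}$, where $\theta$ is viewed as one long vector.

**Proposition 2.2.** *Fix a set $\mathcal X$ of at most $n+3$ unit vectors, not necessarily separated. With probability at least $1-m^{-2\Lambda}$, the following hold for all $x,x'\in\mathcal X$, $l\in[L]$ and $\theta\in\mathcal B$.*

*$i)$ At initialization,*
$$\langle h^l(x),h^l(x')\rangle=\rho^l(x,x')+\tilde O(m^{-1/2}),\qquad\langle g^l(x),g^l(x')\rangle=\Pi^l(x,x')+\tilde O(m^{-1/4}).$$

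*$ii)$ Throughout the ball,*
$$\|h^l(x;\theta)-h^l(x)\|\lesssim m^{-1/2},\quad\|g^l(x;\theta)-g^l(x)\|\lesssim m^{-1/6},\quad\|u^l(x;\theta)-u^l(x)\|\lesssim m^{1/3}.$$

A *run* of length $T\le\infty$ is a sequence
$$\theta_{t+1}=\theta_t+\sum_{i=1}^nc_{it}\nabla_\theta f(x_i;\theta_t),\qquad 0\le t<T.$$
The coefficients $c_t=(c_{it})_{i\in[n]}$ may depend on $\theta_0$ in any way. Gradient descent and minibatch SGD on any differentiable loss are runs. Put $\alpha_i=\sum_tc_{it}$. We call the run *$\Lambda$-regular* if
$$\sum_t\|c_t\|_1\le\Lambda\qquad\text{and}\qquad\min_i|\alpha_i|\ge1/\Lambda.\tag{2}$$
Some condition of the second kind is needed, since a sample that is never used leaves no trace.

**Corollary 2.3.** *Suppose that $\mathcal X$ contains the training inputs and the event of Proposition 2.2 holds. If $\sum_{s\le t}\|c_s\|_1\le\Lambda$, then $\theta_0,\dots,\theta_{t+1}\in\mathcal B$, and for all $x\in\mathcal X$,*
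$$f(x;\theta_{t+1})-f(x;\theta_t)=\sum_ic_{it}K(x,x_i)+\tilde O(m^{-1/6})\|c_t\|_1 .$$

These three statements are proved in Appendix A.

## 3 Reconstruction in polynomial time

The algorithm receives a reference parameter $\theta'$ and the updates $M_1,M_2$ of the first two layers. For a run, we take $\theta'=\theta_0$ and $M_l=W^l_T-W^l_0$.

For a matrix $M$, let the columns of $V(M)$ be its right singular vectors with singular value above $m^{-1/4}\|M\|$. Define the vector-valued test function
$$\psi_\xi(w)=w\cos\langle\xi,w\rangle+\xi\sin\langle\xi,w\rangle .$$

**Algorithm 1.**

1. Set $Q=V(M_2)$ and $P=V(M_1)V(M_1)^T$. Let $\hat n$ be the number of columns of $Q$.
2. Let $w_j,r_j\in\mathbb R^{\hat n}$ be the $j$-th rows of $W^2(\theta')Q$ and $M_2Q$. Backpropagate an arbitrary fixed unit vector $x_0$ and put $p_j=\sin u^2_j(x_0;\theta')$. Define
$$S(\xi)=m^{-1/2}\sum_{j=1}^mp_j\,r_j\,\psi_\xi(w_j)^T .$$
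3. Draw $\xi$ uniformly from $\mathbb S^{\hat n-1}$. Compute unit eigenvectors $q_1,\dots,q_{\hat n}$ of $S(\xi)S(0)^{-1}$. Choose their signs so that the entries of each $Qq_i$ have positive sum.
4. Output $\hat x_i=\sqrt{2/m}\,P\,W^1(\theta')^TQq_i$ and $\hat y_i=\operatorname{sign}\big(q_i^TS(0)^{-1}q_i\big)$.

The decompositions are needed only to inverse polynomial precision, so the running time is polynomial in $m$ and $d$.

**Theorem 3.1.** *Suppose Assumption 1 holds, $\varepsilon\in(0,1)$ and $m\ge\mathrm{poly}(\Lambda,1/\varepsilon)$. With probability at least $1-1/\Lambda$, the following is true. If the run is $\Lambda$-regular, then $\hat n=n$ and, after reordering,*
$$\|\hat x_i-x_i\|\le\varepsilon\quad\text{and}\quad\hat y_i=\operatorname{sign}\alpha_i\qquad\text{for all }i\in[n].$$

By Corollary 2.3, this is a special case of the next result, in which the gradients may be evaluated anywhere in $\mathcal B$.

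**Proposition 3.2.** *Suppose Assumption 1 holds, and let*
$$M_l=\sum_{t,i}c_{it}\nabla_{W^l}f(x_i;\theta^{(t)}),\qquad l=1,2.$$
*The quantities $\theta'$, $\theta^{(t)}$, $c_{it}$ and the matrix $E$ below may depend on $\theta_0$, but not on $\xi$. With probability at least $1-1/\Lambda$, the following hold whenever $\theta',\theta^{(t)}\in\mathcal B$ and (2) is satisfied.*

*$i)$ Algorithm 1 gives $\hat n=n$ and, after reordering, $\hat y_i=\operatorname{sign}\alpha_i$ and $\|\hat x_i-x_i\|\lesssim m^{-1/6}$.*

*$ii)$ Suppose that only $n$, $\theta'$ and $M_2+E$ are known, where $\|E\|\le\nu$. Run the algorithm on $M_2+E$, with its top $n$ right singular vectors as $Q$ and with $P=I$. The same conclusions hold with error $\lesssim\tau:=m^{-1/6}+\nu+\sqrt{d/m}$, provided $\tau\le1/\mathrm{poly}(\Lambda\log m)$.*

The proof is in Appendix B and has three parts. First, the features $h^1(x_i)$ are linearly independent even when the inputs are not, and $Q$ approximates their span. Second, inside this span the rows of $W^2$ act as $m$ Gaussian samples in dimension $n$. As a result, $S(\xi)$ and $S(0)$ are nearly combinations of the same $n$ rank-one matrices, one for each feature. Third, diagonalization separates the features, and the transpose of the first layer maps them back to inputs.

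Part $ii)$ tolerates substantial noise. The entries of $M_2$ have root mean square $\lesssim1/m$, while Gaussian noise of standard deviation $s$ has operator norm about $2s\sqrt m$. The noise can therefore exceed the entries of the update by a factor $\sqrt m/\mathrm{poly}(\Lambda\log m)$.

## 4 Gradient descent exposes every sample

We now verify (2) for two standard training procedures. In both theorems, Assumption 1 holds and $\varepsilon,\delta\in(0,1)$. The proofs are in Appendix C.

### 4.1 Regression reveals all inputs at any stopping time

**Theorem 4.1 (Square loss).** *Let $y\in[-1,1]^n$ be arbitrary, and fix $T\in\{1,2,\dots,\infty\}$. Train all layers for $T$ steps of gradient descent on $\frac1{2n}\sum_i(f(x_i;\theta)-y_i)^2$ with step size $0<\eta\le1/(L+1)$. Suppose*
$$m\ge\mathrm{poly}(n,1/\gamma,1/\eta,1/\delta,1/\varepsilon).$$
*Then, with probability at least $1-\delta$, the run is $\mathrm{poly}(n,1/\gamma,1/\eta,1/\delta)$-regular and Algorithm 1 recovers every $x_i$ to accuracy $\varepsilon$.*

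The width does not depend on $T$, so neither early stopping nor training to convergence protects the data.

### 4.2 Classification reveals all inputs and labels

Let $y_i\in\{\pm1\}$ and $0<\eta\le1$. Minibatch descent on the logistic loss is the run with
$$c_{it}=\frac\eta n\cdot\frac{y_i\,\mathbf 1\{i\in I_t\}}{1+\exp(y_if(x_i;\theta_t))}.$$
We assume that it begins with one epoch, that is, with batches $I_t$ that partition $[n]$. Later batches are arbitrary. Full-batch gradient descent is included.

**Theorem 4.2 (Logistic loss).** *Let $T<\infty$ and suppose*
$$m\ge\mathrm{poly}(n,1/\gamma,1/\eta,1/\delta,1/\varepsilon,\log T).$$
*Then, with probability at least $1-\delta$, the run is $\mathrm{poly}(n,1/\gamma,1/\eta,1/\delta,\log T)$-regular, and Algorithm 1 recovers every $x_i$ to accuracy $\varepsilon$ and every $y_i$ exactly.*

## 5 Reconstruction without the initialization

Suppose now that the attacker can only evaluate $f_T=f(\cdot\,;\theta_T)$. The unknown initial function is of order one, so it cannot be ignored. However, it is smoother than $K$, which has a cusp on the diagonal. Second differences detect these cusps.

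**Algorithm 2.**

1. Put $\zeta=m^{-1/9}$. Take a $\zeta^2$-net $\mathcal G$ of the sphere in the angular distance, with $|\mathcal G|\le(C/\zeta^2)^d$.
2. For each $x\in\mathcal G$, fix a great circle through $x$ and let $x^\pm$ be its two points at angle $\zeta$ from $x$. Compute
$$A(x)=|f_T(x^+)+f_T(x^-)-2f_T(x)|/\zeta .$$
3. Keep the points with $A(x)>\zeta^{1/4}$. Place two kept points $x,x'$ in the same group if $x$ is within angle $2\sqrt\zeta$ of $x'$ or $-x'$. Output a maximizer of $A$ from each group.

**Theorem 5.1.** *Suppose Assumption 1 holds, $\Lambda\ge d$ and $m\ge\mathrm{poly}(\Lambda)$. Algorithm 2 makes at most $m^d$ queries. With probability at least $1-1/\Lambda$, if the run is $\Lambda$-regular, it outputs exactly $n$ points, one within $m^{-1/18}$ of each $x_i$.*

In particular, this applies to both procedures of Section 4. The proof is in Appendix C.

## 6 Conclusion and discussion

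We have shown that a ReLU network with at least two hidden layers and polynomial width reveals its whole training set to an efficient attacker who sees the initial and trained weights. The first layer makes the samples linearly independent, and the update of the second layer stores them in a form that linear algebra can separate.

Our widths place training in the kernel regime. We have not optimized the polynomials, and they are far from the threshold of about $nd$ parameters proposed in [8]. Two questions remain open. One is whether worst-case data with $n>d$ can be recovered efficiently from a network with one hidden layer. The other is whether time polynomial in $d$ is possible without a second checkpoint.

## A Proofs in Section 2

We use Gaussian tail bounds and two standard facts [19].

- An $a\times b$ standard Gaussian matrix with $a,b\le m$ has norm at most $3\sqrt m$, except with probability $2e^{-m/2}$.
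- (Bernstein.) An average of $m$ independent variables of sub-exponential norm at most $B$ is within $CB\sqrt{t/m}$ of its mean, except with probability $2e^{-t}$, for $t\le m$.

We take $t=C\Lambda\log m$. This permits all the union bounds below, with total failure probability at most $m^{-2\Lambda}$ in each proof.

### A.1 Proof of Lemma 2.1

We have $\kappa_0(t)=\frac12+\frac1\pi\arcsin t$, $\kappa_1'=\kappa_0$ and $\kappa_1(0)=1/\pi$. Hence both functions have nonnegative Taylor coefficients. The $k$-th coefficient is at least $ck^{-5/2}$, for odd $k$ in the case of $\kappa_0$ and for even $k\ge2$ in the case of $\kappa_1$.

Identify kernels with their Gram matrices. All entrywise powers of $\rho^0$ are positive semidefinite. For $k\ge\log(2n)/\gamma$, the $k$-th power has off-diagonal entries of size at most $1/(2n)$, so it is $\succeq I/2$. The least such $k$ of each parity gives the claimed bound for $\rho^1$ and for $\kappa_0(\rho^0)$.

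The linear Taylor coefficients give $\rho^l\succeq\rho^{l-1}/2$ and $\kappa_0(\rho^1)\succeq\rho^1/\pi$. By the Schur product theorem, entrywise multiplication by a positive semidefinite matrix with unit diagonal preserves a lower bound $\lambda I$. This covers $\Pi^1$ and $\Pi^2$. Finally, $K\succeq\rho^L$. ∎

### A.2 Initialization

We may assume $\|W^l\|\le3\sqrt m$ for $l\ge2$ and $\|v\|\le3\sqrt m$. Then $\|g^l(x)\|\le C$.

Given the earlier layers, the rows of $W^l$ are independent. Apply Bernstein's inequality and (1) layer by layer. Since $\kappa_1$ is Lipschitz and $\kappa_0$ is $\frac12$-Hölder, we obtain the first claim of Proposition 2.2 $i)$, together with
$$\frac2m\langle D^l(x),D^l(x')\rangle=\kappa_0(\rho^{l-1}(x,x'))+\tilde O(m^{-1/4}),\qquad\#\{j:|z^l_j(x)|\le m^{-1/3}\}\lesssim m^{2/3}.\tag{3}$$
In this and later inductions over layers, the previous error is multiplied only by a constant. The degrees of our polynomials therefore do not depend on $L$.

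**Lemma A.1.** *For each $l\in[L]$ there are a $\sigma$-field $\mathcal F_l$ that determines $W^1,\dots,W^l$, and vectors $\tilde u^l(x)$, $x\in\mathcal X$, with the following properties.*

*$i)$ Given $\mathcal F_l$, the tuples $(\tilde u^l_j(x))_{x\in\mathcal X}$, $j\in[m]$, are i.i.d. centered Gaussian. Their covariance is $\Sigma^l(x,x')=\langle g^{l+1}(x),g^{l+1}(x')\rangle$ for $l<L$, and $\Sigma^L=1$.*

*$ii)$ Up to the failure probability above, $\|u^l(x)-\tilde u^l(x)\|\lesssim1$ and $\|u^l(x)\|_\infty\lesssim1$.*

*Proof.* For $l=L$, take $\tilde u^L=v$ and let $\mathcal F_L$ be generated by $W^1,\dots,W^L$.

For $l<L$, let $P_l$ project onto the span of $\{h^l(x):x\in\mathcal X\}$. Let $\mathcal F_l$ be generated by $W^{l+1}P_l$ and all initial weights other than $W^{l+1}$. It determines the forward passes on $\mathcal X$ and the vectors $g^{l+1}(x)$. With an independent copy $\widehat W$ of $W^{l+1}$, set
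$$\widetilde W=W^{l+1}(I-P_l)+\widehat WP_l,\qquad\tilde u^l(x)=\widetilde W^Tg^{l+1}(x).$$
The matrix $\widetilde W$ is standard Gaussian given $\mathcal F_l$, which proves $i)$.

For $ii)$, drop the argument $x$ and write
$$u^l-\tilde u^l=Z\tilde u^{l+1}+Z(u^{l+1}-\tilde u^{l+1})-P_l\widehat W^Tg^{l+1},\qquad Z=\sqrt{2/m}\,P_l(W^{l+1})^T\operatorname{diag}(D^{l+1}).$$
The matrix $Z$ is $\mathcal F_{l+1}$-measurable, has rank at most $n+3$, and has norm at most $3\sqrt2$. Thus the first and third terms are each conditionally Gaussian, in dimension at most $n+3$ and with bounded covariance. Both are $\tilde O(1)$. Downward induction gives $\|u^l-\tilde u^l\|\lesssim1$, and Gaussian tails give $\|\tilde u^l\|_\infty\lesssim1$. ∎

In particular,
$$g^l(x)=\sqrt{2/m}\,D^l(x)\odot\tilde u^l(x)+\tilde O(m^{-1/2}).\tag{4}$$
Bernstein's inequality given $\mathcal F_l$ yields
$$\langle g^l(x),g^l(x')\rangle=\Sigma^l(x,x')\cdot\frac2m\langle D^l(x),D^l(x')\rangle+\tilde O(m^{-1/2}).$$
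Together with (3) and downward induction, this completes Proposition 2.2 $i)$.

### A.3 During training

*Proof of Proposition 2.2 $ii)$.* Let $R=(L+2)\Lambda\le\sqrt m$, and let $\Delta$ denote the change from $\theta_0$ to $\theta\in\mathcal B$. We have
$$\|\Delta z^1\|\le R,\qquad\|\Delta h^l\|\le\sqrt{2/m}\,\|\Delta z^l\|,\qquad\|\Delta z^{l+1}\|\le R\|h^l\|+4\sqrt m\,\|\Delta h^l\|.$$
Hence $\|\Delta z^l\|\le CR$ and $\|\Delta h^l\|\le CR/\sqrt m$.

A coordinate of $D^l$ changes only if $|z^l_j|\le m^{-1/3}$ or $|\Delta z^l_j|\ge m^{-1/3}$. By (3), there are $\lesssim m^{2/3}$ such coordinates. Lemma A.1 then gives $\|\Delta D^l\odot u^l\|\lesssim m^{1/3}$. The remaining claims follow from $\|\Delta u^L\|\le R$ and
$$\|\Delta g^l\|\le\sqrt{2/m}\,\big(\|\Delta u^l\|+\|\Delta D^l\odot u^l\|\big),\qquad\|\Delta u^{l-1}\|\le R\|g^l\|+4\sqrt m\,\|\Delta g^l\|.\qquad∎$$

*Proof of Corollary 2.3.* For $\theta,\theta'\in\mathcal B$, Proposition 2.2 gives
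$$\langle\nabla_\theta f(x;\theta),\nabla_\theta f(x';\theta')\rangle=K(x,x')+\tilde O(m^{-1/6}).$$
The gradients therefore have norm at most $\sqrt{L+2}$, and the iterates stay in $\mathcal B$ by induction. For a Lipschitz function $z$ of one variable, $(\sigma\circ z)'=\mathbf 1\{z>0\}z'$ almost everywhere. We may thus integrate the backpropagated gradient along the segment from $\theta_t$ to $\theta_{t+1}$, which gives the expansion. ∎

## B Proof of Proposition 3.2

We prove both parts together. In part $i)$, set $E=0$, $\nu=0$ and $\tau=m^{-1/6}$. Apply Proposition 2.2 and Lemma A.1 with $\mathcal X=\{x_0,x_1,\dots,x_n\}$. Write $h_i=h^1(x_i)$, $H=[h_1,\dots,h_n]$ and $X=[x_1,\dots,x_n]$.

### B.1 The feature subspace

For $l=1,2$, let $\Gamma_l\in\mathbb R^{m\times n}$ have $i$-th column
$$\sum_tc_{it}\,g^l(x_i;\theta^{(t)})=\alpha_i\,g^l(x_i)+\tilde O(m^{-1/6}).\tag{5}$$
By (2), Lemma 2.1 and Proposition 2.2, we have $s_n(\Gamma_l)\gtrsim1$, $s_n(H)\gtrsim1$, and
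$$M_1=\Gamma_1X^T,\qquad M_2+E=\Gamma_2H^T+\tilde O(m^{-1/2}+\nu).$$
By Weyl's inequality, the first $n$ singular values of $M_2+E$ are both $\gtrsim1$ and $\lesssim1$, and the others are $\lesssim m^{-1/2}+\nu$. In part $i)$ this shows $\hat n=n$. Moreover,
$$s_n(\Gamma_2)\,\|H^T(I-QQ^T)\|\le\|\Gamma_2H^T(I-QQ^T)\|\lesssim m^{-1/2}+\nu.$$

Let $Q_0=H(H^TH)^{-1/2}$, an orthonormal basis of the features that depends only on $W^1$. The last display gives $\|(I-QQ^T)Q_0\|\lesssim\tau$. Aligning principal vectors, we find an orthogonal matrix $O$ with $\|QO^T-Q_0\|\lesssim\tau$.

Replacing $(Q,\xi)$ by $(QO^T,O\xi)$ does not change the output of the algorithm. Since $O$ does not depend on $\xi$, the vector $O\xi$ is again uniform and independent of everything else. We may therefore assume $\|Q-Q_0\|\lesssim\tau$.

Define the unit vectors $b_i=Q_0^Th_i/\|h_i\|$ and the square matrix $B=[b_1,\dots,b_n]$. Then $s_n(B)\gtrsim1$.

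### B.2 The moment matrices

**Lemma B.1.** *For a unit vector $b$, any $\xi\in\mathbb R^n$ and $w\sim\mathcal N(0,I_n)$,*
$$\mathbb E\big[\mathbf 1\{\langle w,b\rangle>0\}\,\psi_\xi(w)\big]=\frac1{\sqrt{2\pi}}\exp\Big(\frac{\langle\xi,b\rangle^2-\|\xi\|^2}2\Big)\,b.$$

*Proof.* Let $\phi$ be the standard Gaussian density on $\mathbb R^n$. Then $\psi_\xi\phi=-\nabla\big(\phi\cos\langle\xi,\cdot\rangle\big)$. By the divergence theorem, the expectation equals $b\int_{b^\perp}\phi(w)\cos\langle\xi,w\rangle\,dw$. This integral is $(2\pi)^{-1/2}$ times the characteristic function of the standard Gaussian on $b^\perp$. ∎

**Lemma B.2.** *Let $\mu_i=\exp\big((\langle\xi,b_i\rangle^2-1)/2\big)$. There are numbers $a_i$ with $\operatorname{sign}a_i=\operatorname{sign}\alpha_i$ and $1\lesssim|a_i|\lesssim1$ such that*
$$S(0)=B\operatorname{diag}(a_i)B^T+\tilde O(\tau),\qquad S(\xi)=B\operatorname{diag}(a_i\mu_i)B^T+\tilde O(\tau).$$

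*Proof.* We first replace the three factors in $S$ by idealized ones. Let $w^*_j$ be the $j$-th row of $W^2Q_0$. Given $W^1$, these rows are i.i.d. $\mathcal N(0,I_n)$, so $\max_j\|w_j^*\|\lesssim1$. Also $D^2_j(x_i)=\mathbf 1\{\langle w^*_j,b_i\rangle>0\}$. Put
$$p^*_j=\sin\tilde u^2_j(x_0),\qquad r^*_j=\sqrt{2/m}\,\sum_i\alpha_i\|h_i\|\,D^2_j(x_i)\,\tilde u^2_j(x_i)\,b_i .$$
Write $\|\cdot\|_F$ for the root sum of squares over $j$. From (4), (5), Proposition 2.2, Lemma A.1 and $\|Q-Q_0\|\lesssim\tau$, we get
$$\|r\|_F+\|r^*\|_F\lesssim1,\quad\|r-r^*\|_F\lesssim\tau,\quad\|p-p^*\|_F\lesssim\tau\sqrt m,\quad\|w-w^*\|_F\lesssim\tau\sqrt m .$$

Let $\psi_j=\psi_\xi(w_j)$ and $\psi^*_j=\psi_\xi(w^*_j)$. Since $\|\xi\|\le1$, we have $\|\psi^*_j\|\lesssim1$ and $\|\psi_j-\psi^*_j\|\le(2+\|w^*_j\|)\|w_j-w^*_j\|$. Decompose
$$p_jr_j\psi_j^T-p^*_jr^*_j\psi_j^{*T}=p_jr_j(\psi_j-\psi^*_j)^T+p_j(r_j-r^*_j)\psi_j^{*T}+(p_j-p^*_j)r^*_j\psi_j^{*T}.$$
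By Cauchy–Schwarz and $|p_j|\le1$, each of the three terms sums over $j$ to $\tilde O(\tau\sqrt m)$. Therefore
$$S(\xi)=\sqrt2\sum_i\alpha_i\|h_i\|\,b_i\Big[\frac1m\sum_jp^*_j\,\tilde u^2_j(x_i)\,\mathbf 1\{\langle w^*_j,b_i\rangle>0\}\,\psi_\xi(w^*_j)\Big]^T+\tilde O(\tau).$$

The bracket does not depend on training. Given $\mathcal F_2$ and $\xi$, the products $p_j^*\tilde u^2_j(x_i)$ are independent over $j$ and sub-Gaussian. By Gaussian integration by parts, their mean is
$$\omega_i=\Sigma^2(x_0,x_i)\exp\big(-\Sigma^2(x_0,x_0)/2\big).$$
By Bernstein's inequality, replacing them by $\omega_i$ costs $\tilde O(m^{-1/2})$. Next condition on $W^1$ and $\xi$. By Lemma B.1 and Bernstein's inequality, the remaining average is $\mu_ib_i/\sqrt{2\pi}+\tilde O(m^{-1/2})$.

This proves the formula for $S(\xi)$ with $a_i=\alpha_i\|h_i\|\omega_i/\sqrt\pi$. The same argument with $\xi=0$ gives $S(0)$.

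Finally, $\rho^l\ge0$ for $l\ge1$, so $\Pi^3\ge2^{-(L-2)}$. Since $\Sigma^2=\Pi^3+\tilde O(m^{-1/4})$, we have $c\le\omega_i\le C$. The claims on $a_i$ follow from (2). ∎

### B.3 Separating the samples

For a fixed vector $b\ne0$, we have $\mathbb P(|\langle\xi,b\rangle|\le t\|b\|)\le t\sqrt n$. Apply this to the vectors $b_i\pm b_k$, $i<k$, with $t=1/(2\Lambda n^{5/2})$. These vectors have norm at least $s_n(B)$. With probability at least $1-1/(2\Lambda)$, we obtain
$$|\mu_i-\mu_k|\ge c\,|\langle\xi,b_i-b_k\rangle|\,|\langle\xi,b_i+b_k\rangle|\gtrsim1\qquad\text{for all }i\ne k.$$

By Lemma B.2, $S(0)$ is invertible with $\|S(0)^{-1}\|\lesssim1$, and
$$B^{-1}S(\xi)S(0)^{-1}B=\operatorname{diag}(\mu_i)+F,\qquad\|F\|\lesssim\tau.$$
The Gershgorin discs of this real matrix are disjoint. Each therefore contains one simple real eigenvalue $\hat\mu_i=\mu_i+\tilde O(\tau)$. A corresponding unit eigenvector $o$ satisfies $(\hat\mu_i-\mu_k)o_k=(Fo)_k$, so $|o_k|\lesssim\tau$ for $k\ne i$. Multiplying by $B$ and normalizing gives $q_i=\pm b_i+\tilde O(\tau)$.

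By Bernstein's inequality, the entries of $h_i/\sqrt m$ sum to $1/\sqrt\pi+\tilde O(m^{-1/2})$. The sign rule in Step 3 thus selects the plus sign, and
$$Qq_i=h_i+\tilde O(\tau),\qquad q_i^TS(0)^{-1}q_i=1/a_i+\tilde O(\tau).$$
The second identity gives $\hat y_i=\operatorname{sign}\alpha_i$.

### B.4 From features to inputs

Consider part $i)$, and let $P_X$ project onto the span of the inputs. Since $M_1=\Gamma_1X^T$, we have $P=PP_X$ and
$$s_n(\Gamma_1)\,\|X^T(I-P)\|\le\|M_1(I-P)\|\le m^{-1/4}\|M_1\|.$$
Hence $Px_i=x_i+\tilde O(m^{-1/4})$.

The projector $P_X$ is deterministic and has rank at most $n$, so $\|W^1P_X\|\le3\sqrt m$. Let $W^1_j$ denote the rows of $W^1$. Bernstein's inequality in an orthonormal basis of the span gives
$$\sqrt{2/m}\,P_X(W^1)^Th_i=\frac2m\sum_jP_XW^1_j\,\sigma(\langle W^1_j,x_i\rangle)=x_i+\tilde O(m^{-1/2}).$$
Replacing $W^1$ by $W^1(\theta')$ and $h_i$ by $Qq_i$ costs $\tilde O(\tau)$. Applying $P$ gives $\hat x_i=x_i+\tilde O(\tau)$.

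In part $ii)$ we have $d\le m$. The same computation with $P=P_X=I$ has sampling error $\tilde O(\sqrt{d/m})$, which is again $\tilde O(\tau)$.

The total failure probability is at most $1/(2\Lambda)+2m^{-2\Lambda}\le1/\Lambda$. ∎

## C Proofs in Section 4 and Section 5

In the first two proofs, $\mathbf f_t=(f(x_i;\theta_t))_{i\in[n]}$ and $\mathbf K$ is the Gram matrix of $K$. We take $\Lambda\ge4/\delta$ and work on the event of Proposition 2.2 for the training inputs.

Given the hidden weights, $\mathbf f_0$ is centered Gaussian, and its covariance is the Gram matrix of the vectors $h^L(x_i)$. On our event this covariance is $\succeq\lambda I/2$ and has diagonal entries at most $2$. Except with probability $\delta/4$, we therefore have
$$\|\mathbf f_0\|_\infty\le G:=2\sqrt{\log(8n/\delta)}.$$

### C.1 Proof of Theorem 4.1

Choose $\Lambda$ also larger than $2n(1+G)/\lambda$ and $12n^2/(\delta\eta\sqrt\lambda)$. Put $e_t=y-\mathbf f_t$, so that $c_t=(\eta/n)e_t$.

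We show by induction that $\|e_t\|\le(1-\frac{\eta\lambda}{2n})^t\|e_0\|$. If this holds up to time $t$, then
$$\sum_{s\le t}\|c_s\|_1\le2\sqrt n\,\|e_0\|/\lambda\le\Lambda .$$
Corollary 2.3 now gives
$$e_{t+1}=\Big(I-\frac\eta n\mathbf K\Big)e_t+\frac\eta n\,\tilde O(m^{-1/6})\|e_t\|.\tag{6}$$
Since $0\preceq I-\frac\eta n\mathbf K\preceq(1-\frac{\eta\lambda}n)I$, the induction closes. This proves the first condition in (2), and shows that $\theta_\infty$ exists.

Unrolling (6) and summing the geometric series, we find
$$\alpha=Je_0+\tilde O(m^{-1/6}),\qquad J=\frac\eta n\sum_{t<T}\Big(I-\frac\eta n\mathbf K\Big)^t\succeq\frac\eta nI .$$
The matrix $J$ is deterministic. Given the hidden weights, $(Je_0)_i$ is therefore Gaussian with standard deviation at least $(\eta/n)\sqrt{\lambda/2}$.

Whatever its mean, a Gaussian variable is within $s$ standard deviations of zero with probability at most $s$. Take $s=\delta/(4n)$. Except with probability $\delta/4$, we get $|(Je_0)_i|\ge\delta\eta\sqrt\lambda/(6n^2)\ge2/\Lambda$ for all $i$. Thus $|\alpha_i|\ge1/\Lambda$, and Theorem 3.1 applies. ∎

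### C.2 Proof of Theorem 4.2

Let $\alpha^{(t)}=\sum_{s<t}c_s$ and $N_t=\sum_{s<t}\|c_s\|_1$. Every nonzero $c_{is}$ has the sign of $y_i$, so $N_t=\|\alpha^{(t)}\|_1$. Also $\|c_s\|_1\le1$. Choose
$$\Lambda\ge2+n(2\log T+2G+L+5)/\lambda .$$

We show by induction that $N_t\le\Lambda-1$ for $t\le T$. If this holds at time $t-1$, then $N_t\le\Lambda$. Corollary 2.3 gives
$$\|\mathbf K\alpha^{(s)}-\mathbf f_s+\mathbf f_0\|_\infty\le1\qquad(s\le t).\tag{7}$$
For every real $a$, we have $(a-\log T)/(1+e^a)\le1/T$. Taking $a=y_if(x_i;\theta_s)$ yields $\langle c_s,\mathbf f_s\rangle\le\|c_s\|_1\log T+1/T$. Hence
$$\frac\lambda nN_t^2\le\langle\alpha^{(t)},\mathbf K\alpha^{(t)}\rangle=\sum_{s<t}\Big(2\langle c_s,\mathbf K\alpha^{(s)}\rangle+\langle c_s,\mathbf Kc_s\rangle\Big)\le(2\log T+2G+L+3)N_t+2.$$
Either $N_t\le1$, or $N_t\le n(2\log T+2G+L+5)/\lambda$. In both cases the induction closes.

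During the first epoch $N_s\le1$, so (7) gives $\|\mathbf f_s\|_\infty\le G+L+2$. Each sample is used in this epoch, and its later coefficients have the same sign. Consequently,
$$y_i\alpha_i\ge\frac{\eta}{n(1+e^{G+L+2})}\ge\frac{c\,\eta\delta}{n^2},$$
where we used $e^G\le8en/\delta$. Taking $\Lambda$ also larger than $n^2/(c\eta\delta)$, the run is $\Lambda$-regular with $\operatorname{sign}\alpha_i=y_i$. Theorem 3.1 completes the proof. ∎

### C.3 Proof of Theorem 5.1

*Shape of the kernel.* For $\beta\in[0,\pi]$, define $\Phi(\beta)\in[0,\pi/2]$ by
$$\cos\Phi(\beta)=\kappa_1(\cos\beta)=\big(\sin\beta+(\pi-\beta)\cos\beta\big)/\pi .$$
The right side is analytic, equals $1-\beta^2/2+O(\beta^3)$, and is less than $1$ on $(0,\pi]$. Writing $\Phi=2\arcsin\sqrt{(1-\cos\Phi)/2}$ shows that $\Phi$ is smooth on $[0,\pi]$, with $\Phi'(0)=1$ and $\Phi'(\pi)=0$.

Let $\beta_0=\beta$ and $\beta_l=\Phi(\beta_{l-1})$. For two points at angle $\beta$, we have $\rho^L=\cos\beta_L=1-\beta^2/2+O(\beta^3)$, and $K$ equals
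$$k(\beta)=\sum_{l=1}^{L+1}\cos\beta_{l-1}\prod_{s=l}^L\Big(1-\frac{\beta_{s-1}}\pi\Big).$$
Thus $k$ is smooth on $[0,\pi]$, with
$$|k'(0)|=\frac{L(L+1)}{2\pi}\ge\frac3\pi,\qquad|k'(\pi)|\le\frac1\pi .$$

*Removing the initial function.* For large $m$, the number of queries is $3|\mathcal G|\le m^d$. Apply Proposition 2.2 to $\{x_1,\dots,x_n,x,x^+,x^-\}$ for every $x\in\mathcal G$. Since $m^{-1/6}=\zeta^{3/2}$, Corollary 2.3 gives, at every query point,
$$f_T=f(\cdot\,;\theta_0)+\sum_i\alpha_iK(\cdot,x_i)+\tilde O(\zeta^{3/2}).$$
Given the hidden weights, the second difference of $f(\cdot\,;\theta_0)$ is centered Gaussian with variance
$$\|h^L(x^+)+h^L(x^-)-2h^L(x)\|^2=6-8\Big(1-\frac{\zeta^2}2\Big)+2(1-2\zeta^2)+\tilde O(\zeta^3)=\tilde O(\zeta^3).$$
A union bound over $\mathcal G$ has failure probability at most $m^{d-2\Lambda}\le1/\Lambda$. Outside this event, the initial function and the remainder contribute $\tilde O(\sqrt\zeta)$ to every $A(x)$.

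*Locating the cusps.* Along a unit-speed great circle, the angle $\beta$ to $x_i$ satisfies $|\beta'|\le1$ and $\beta''=(1-\beta'^2)\cot\beta$. If $x$ is at angle at least $\sqrt\zeta$ from both $x_i$ and $-x_i$, the second derivative of $k(\beta)$ between $x^-$ and $x^+$ has size at most $C/\sqrt\zeta$. Sample $i$ then contributes at most $C|\alpha_i|\sqrt\zeta$ to $A(x)$.

By Assumption 1, the $2n$ points $\pm x_i$ are at mutual angles at least $\sqrt{2\gamma}>4\sqrt\zeta$. We obtain three estimates.

- If $x$ is at angle at least $\sqrt\zeta$ from all $\pm x_i$, then $A(x)\lesssim\sqrt\zeta$.
- If $x$ is within $\zeta^2$ of $x_i$, then $x^\pm$ are at angle $\zeta+O(\zeta^2)$ from $x_i$. Hence $A(x)=2|k'(0)||\alpha_i|+\tilde O(\sqrt\zeta)\ge\frac6\pi|\alpha_i|-\tilde O(\sqrt\zeta)$.
- If $x$ is within $\sqrt\zeta$ of $-x_i$, then $|k'|\le\frac1\pi+C\sqrt\zeta$ between $x^-$ and $x^+$. Hence $A(x)\le\frac2\pi|\alpha_i|+\tilde O(\sqrt\zeta)$.

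For $m\ge\mathrm{poly}(\Lambda)$, the error terms are smaller than $\zeta^{1/4}$, and $\zeta^{1/4}\le1/(2\Lambda)\le|\alpha_i|/2$. By the first two estimates and the separation, there is exactly one group for each pair $\pm x_i$. By the last two, its maximizer lies near $x_i$ and not near $-x_i$. It is therefore within $\sqrt\zeta=m^{-1/18}$ of $x_i$. ∎
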